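# Orgulity without Martingales

Claude

*Autonomous unpublished manuscript*

Belot showed that a Bayesian with a countably additive prior, asked whether a binary sequence belongs to a given countable dense set, fails on a set of sequences that has prior probability zero, that is always dense, and that is residual if she is open-minded. All three assertions are derived here from one description of the failure set. The proof is self-contained and needs no martingale theorem, no approximation theorem for measures, and no count of changes of mind. If the regularity of Borel measures is added, it covers every dense Borel set with dense complement.

**1. Introduction.** An agent with a countably additive prior watches a binary sequence unfold. After each bit she says whether the whole sequence is at least as likely as not to belong to a countable dense set $R$, such as the set of periodic sequences. She fails if she gives the wrong answer infinitely often. Belot (2013, sec. 4) rests his charge of Bayesian arrogance on three facts.

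a) She assigns probability zero to failing.

b) Whatever she has seen so far, some continuation makes her fail.

c) If no finite body of data can fix her answer for good, then on topologically typical sequences she changes her answer forever, and so fails.

In the treatments I know, the first fact is proved separately from the other two. Belot takes (a) from the general convergence results of Schervish and Seidenfeld (1990). For (b) he builds a sequence that forces one change of mind after another, and for (c) he sorts sequences by the number of changes that they force.¹

But the three facts have a common source. List the members of $R$, and consider the event that the agent says Yes at some time after the first $n$ of them have been refuted. Outside $R$, failure is exactly the occurrence of this event for every $n$. The event is improbable, since such a Yes must be supported by the little probability left in the tail of the list. And if the agent can always be brought to say Yes, the event is open and dense, since it is always possible to refute $n$ sequences.

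Section 2 fixes terms. Section 3 states and proves the theorem, and then treats the supplements in Belot's footnotes. Section 4 compares the argument with earlier ones.

**2. Cylinders.** Let $\mathcal C$ be the space of infinite binary sequences. A *cylinder* of length $n$ is the set of all sequences that begin with a given $n$-bit string. The open sets are the unions of cylinders, and a set is *dense* if it meets every cylinder. Dense sets are infinite, since there are infinitely many disjoint cylinders. A set is *residual* if it contains a countable intersection of dense open sets. Two standard observations will be needed.

*Disjointness.* The union of a family of cylinders is the disjoint union of the maximal members of the family. For any two cylinders are nested or disjoint, and each lies inside only finitely many others.

*Nesting (Baire).* If each of the open sets $U_1,U_2,\ldots$ meets every subcylinder of a cylinder $B$, then they have a common point in $B$. For we can choose ever longer cylinders $B\supset B_1\supset B_2\supset\cdots$ with $B_n\subseteq U_n$, and their strings spell out such a point.

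It follows that residual sets are dense. They are also uncountable, since they remain residual when countably many points are deleted.

Now fix a Borel set $R\subseteq\mathcal C$ and a *prior*, that is, a countably additive Borel probability measure $P$ on $\mathcal C$. Label a cylinder $B$ *Yes* if $P(R\mid B)\ge 1/2$ and *No* if $P(R\mid B)<1/2$. Cylinders of probability zero may be labelled arbitrarily.² The only property of the labels that we will use is

$$
P(B)\le 2P(B\cap R)\ \text{ if } B \text{ is Yes},\qquad P(B)\le 2P(B\setminus R)\ \text{ if } B \text{ is No}. \tag{$*$}
$$

The *failure set* $F$ consists of the members of $R$ that lie in infinitely many No-cylinders and the nonmembers that lie in infinitely many Yes-cylinders. The set $\Phi$ of *flummoxers* consists of the sequences that lie in infinitely many cylinders of each label. Both sets are Borel, and $\Phi\subseteq F$. The prior is *open-minded* if every cylinder contains cylinders of both labels. These three notions are Belot's.

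**3. Small Sets, Large Sets.** The following statement contains Belot's six numbered claims and the assertion of subjective certainty that precedes them.³

> **Theorem (Belot).** Let $R\subseteq\mathcal C$ be countable and dense, and let $P$ be any prior.
>
> a) $P(F)=0$.
>
> b) $F$ is dense, and hence infinite.
>
> c) If $P$ is open-minded, then $\Phi$ and $F$ are residual, and hence dense and uncountable.

For the proof, list $R$ without repetition as $r_1,r_2,\ldots$, and put

$$
Y_n=\text{the union of the Yes-cylinders that contain none of } r_1,\ldots,r_n .
$$

Define $N_n$ in the same way from the No-cylinders. These sets are open.

1. *We have $F\setminus R=\bigcap_n Y_n$ and $\Phi\setminus R=\bigcap_n(Y_n\cap N_n)$.* If $x\notin R$, then all sufficiently long cylinders about $x$ omit $r_1,\ldots,r_n$. So if $x\notin R$ lies in infinitely many Yes-cylinders, it lies in every $Y_n$. Conversely, a point of every $Y_n$ differs from every $r_n$. It also lies in infinitely many Yes-cylinders, because each cylinder contains some $r_k$ and so is used in only finitely many of the $Y_n$. The same reasoning applies to the $N_n$.

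2. *The failure set is null.* Summing $(*)$ over the maximal cylinders used in $Y_n$ gives
$$
P(Y_n)\le 2P(Y_n\cap R)\le 2\sum_{k>n}P(\{r_k\})\longrightarrow 0 .
$$
So $F\setminus R$ is null. If $r\in R$ has positive probability, then it carries more than half the probability of every sufficiently long cylinder about it, since these cylinders decrease to $\{r\}$. Such cylinders are Yes, so $r\notin F$. Thus $F\cap R$ is a countable set of null points.

3. *If $P$ is open-minded, then $\Phi$ is residual.* Every cylinder has a subcylinder omitting $r_1,\ldots,r_n$, and this contains cylinders of both labels. So every $Y_n$ and every $N_n$ is dense, and step 1 applies.

4. *The failure set meets every cylinder $B$.* If some subcylinder of $B$ contains no Yes-cylinder, then any point of $R$ in that subcylinder belongs to $F$. Otherwise, as in step 3, each $Y_n$ meets every subcylinder of $B$. By Nesting the $Y_n$ then have a common point in $B$, which belongs to $F$ by step 1. ∎

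*Remark 1.* Belot notes (2013, n. 32) that the theorem holds whenever $R$ is a dense Borel set with dense complement. The same argument gives this, with closed sets in place of finite ones. We use the regularity of Borel probability measures on metric spaces: for each Borel set $A$ and each $\varepsilon>0$ there is a closed $K\subseteq A$ with $P(A\setminus K)<\varepsilon$ (Billingsley 1999, theorem 1.1).

Choose closed sets $K_n\subseteq R$ and $L_n\subseteq R^c$ with $P(R\setminus K_n)<1/n$ and $P(R^c\setminus L_n)<1/n$. Let $Y_n$ now be the union of the Yes-cylinders of length at least $n$ that miss $K_n$. Let $N_n$ be the union of the No-cylinders of length at least $n$ that miss $L_n$. With $Y=\bigcap_nY_n$ and $N=\bigcap_nN_n$, step 1 is replaced by

$$
Y\cap N\ \subseteq\ \Phi\ \subseteq\ F\ \subseteq\ Y\cup N .
$$

The first inclusion comes from the condition on lengths. The last holds because all sufficiently long cylinders about a point outside $R$ miss $K_n$, and all sufficiently long cylinders about a point of $R$ miss $L_n$.

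For (a), summing $(*)$ gives $P(Y_n)\le 2P(R\setminus K_n)<2/n$, and likewise $P(N_n)<2/n$.

For (c), every cylinder has points outside $R$ and points inside it. So it has a subcylinder of length at least $n$ missing $K_n$ and another missing $L_n$. Open-mindedness then makes $Y_n$ and $N_n$ dense.

For (b), fix a cylinder $B$. If some subcylinder contains cylinders of only one label, then it contains a point about which that label is wrong, and this point is in $F$. Otherwise, as in (c), all the $Y_n$ and $N_n$ meet every subcylinder of $B$, and Nesting gives a point of $Y\cap N$ in $B$.

*Remark 2.* The existence of open-minded priors (Belot 2013, n. 37) needs no calculation. Suppose that $B\cap R$ and $B\setminus R$ have positive probability for every cylinder $B$. By (a), each of these sets contains a point outside $F$. Sufficiently long cylinders about these two points lie in $B$ and are labelled Yes and No, respectively. So $P$ is open-minded. For countable dense $R$, this covers every nontrivial mixture of the fair coin measure with a prior that gives positive weight to each $r_k$.

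*Remark 3.* For priors of full support, (c) also holds with strict inequalities on both sides. Indeed, by $(*)$, an open-minded prior of full support satisfies the supposition of remark 2. Relabelling the ties as No preserves $(*)$, so remark 2 and (c) apply to the new labels too. On the intersection of the two residual sets of flummoxers, the posterior of $R$ is infinitely often strictly above one-half and infinitely often strictly below.

**4. Economy.** The devices used above are old. Summing over maximal cylinders is the first-passage argument behind the maximal inequalities of Ville and Doob. Intersecting dense open sets of small measure is the textbook way to make a null residual set (Oxtoby 1980, theorem 1.6). The dichotomy in step 4 is a form of the locking-sequence argument of learning theory (Blum and Blum 1975). Kelly (1996) stresses that countable additivity produces almost sure success by leaving little probability in the tail of an enumeration.

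There is also a close parallel in statistics. Cover (1973) designed a test for the rationality of a mean whose exceptional set is Lebesgue null. Koplowitz, Steif, and Nerman (1995) showed, for coins, that a test that succeeds at every rational bias succeeds at only a meagre set of irrational ones. Leshem (2026) builds tests whose exceptional sets are prescribed intersections of open sets. In those constructions the test is fitted to the small sets. Here the prior is arbitrary, and the sets must be read off from its answers.

What I have not found elsewhere is the identity $F\setminus R=\bigcap_nY_n$ and its use to prove all three parts of Belot's theorem. Two doubts about the resulting simplification deserve an answer.

i) One might think it shorter to quote the martingale convergence theorem than to carry out step 2. But the quotation brings with it a proof longer than the whole argument above. Step 2 uses only that the tails of a convergent series tend to zero and that measures are continuous along decreasing sequences of sets.

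ii) One might prefer to assemble a proof from the best available parts. The shortest such assembly that I know obtains (a) from a direct proof of the Lebesgue density theorem, by regularity and a covering argument (see Faure 2002 for the line and Miller 2008 for ultrametric spaces). It obtains (b) from the topological obstruction to deciding a hypothesis in the limit (Kelly 1996). And it obtains (c) from the folklore observation that, for an open-minded agent, "Yes at some time after $n$" and "No at some time after $n$" define dense open sets.

That last observation is already as short as step 3, and I claim no saving on (c) taken alone. The saving is in the theorem as a whole. The assembly needs an approximation theorem and a density theorem for the measure half, and then starts afresh for the topological half. Indexing by refuted hypotheses instead of elapsed time removes both theorems when $R$ is countable, and lets the same open sets serve in both halves. In the Borel setting of remark 1, regularity returns and the estimate is the familiar covering one, but a single construction still yields all three conclusions.

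None of this decides whether the agent's confidence is a vice. It does show why her confidence and her typical failure go together: the open sets that she counts as ever less probable are the very ones that her open-mindedness makes dense.

**Notes**

1. Belot credits the forcing construction to Kelly and Glymour (1989), and gives a second proof of (c) by the Banach–Mazur game (2013, n. 41). For replies to his philosophical argument, see Elga (2016), Cisewski et al. (2018), and Huttegger (2022). For the question of which inductive problems exhibit typical failure, see Zaffora Blando (2024).

2. One could instead count an undefined posterior as a failure. This adds to $F$ the union of the null cylinders, which is null, so the theorem is unaffected.

3. His claims 3 and 4 are part (b), which also makes his claim 1, about priors with empty failure sets, vacuously true. His claims 2, 5, and 6 are part (c). The results of Freedman surveyed in his section 3 and the calibration example in his section 5 are separate matters and are not treated here.

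**References**

Belot, G. 2013. "Bayesian Orgulity." *Philosophy of Science* 80:483–503.

Billingsley, P. 1999. *Convergence of Probability Measures*. 2nd ed. New York: Wiley.

Blum, L., and M. Blum. 1975. "Toward a Mathematical Theory of Inductive Inference." *Information and Control* 28:125–55.

Cisewski, J., J. B. Kadane, M. J. Schervish, T. Seidenfeld, and R. Stern. 2018. "Standards for Modest Bayesian Credences." *Philosophy of Science* 85:53–78.

Cover, T. M. 1973. "On Determining the Irrationality of the Mean of a Random Variable." *Annals of Statistics* 1:862–71.

Elga, A. 2016. "Bayesian Humility." *Philosophy of Science* 83:305–23.

Faure, C.-A. 2002. "A Short Proof of Lebesgue's Density Theorem." *American Mathematical Monthly* 109:194–96.

Huttegger, S. M. 2022. "Rethinking Convergence to the Truth." *Journal of Philosophy* 119:380–403.

Kelly, K. T. 1996. *The Logic of Reliable Inquiry*. Oxford: Oxford University Press.

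Kelly, K. T., and C. Glymour. 1989. "Convergence to the Truth and Nothing but the Truth." *Philosophy of Science* 56:185–220.

Koplowitz, J., J. E. Steif, and O. Nerman. 1995. "On Cover's Consistent Estimator." *Scandinavian Journal of Statistics* 22:395–97.

Leshem, A. 2026. "Exact Exceptional Sets in Cover's Rationality Problem." arXiv:2612.45222.

Miller, B. D. 2008. "The Existence of Measures of a Given Cocycle, I: Atomless, Ergodic σ-Finite Measures." *Ergodic Theory and Dynamical Systems* 28:1599–1613.

Oxtoby, J. C. 1980. *Measure and Category*. 2nd ed. New York: Springer.

Schervish, M. J., and T. Seidenfeld. 1990. "An Approach to Consensus and Certainty with Increasing Evidence." *Journal of Statistical Planning and Inference* 25:401–14.

Zaffora Blando, F. 2024. "Pride and Probability." *Philosophy of Science*, published online January 26.
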